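# Over-the-Air Federated Learning at the Uplink Cost of a Single Model Upload

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets $K$ devices add their quantized updates in a noisy fading channel. Li et al. proved a convergence bound for federated learning (FL) over this channel with smooth nonconvex losses. Let $T=L\Delta/\epsilon$ be the number of gradient steps that accuracy $\epsilon$ calls for, and let $\kappa$ be the relative error variance of one aggregation. Their round complexity contains the product $\kappa T$, however much the devices compute locally. So do the best later bounds for cooperative training, where this term is known to be optimal among server-driven methods. We replace $\kappa T$ by $\kappa\log T$. With $H$ stochastic gradients of variance $\sigma^2$ per round, identically distributed data and high dimension, our protocol needs
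$$\tilde O\Big(T\Big[1+\frac{\sigma^2}{KH\epsilon}+\sqrt{\frac{\kappa\sigma^2}{H\epsilon}}\Big]\Big)+O(\kappa\log T)$$
rounds. When the channel is the bottleneck, the devices send no gradients. They keep their models aligned by voting over the air on how to round them, and they upload one model at the end. Transmit energy then falls in inverse proportion to $H$ until it reaches a floor, which we prove no protocol can pass.

## I. Introduction

Wireless FL spends spectrum and battery on uploading model updates. Over-the-air computation (AirComp) reduces both costs, because simultaneous signals add coherently at the receiver. Li et al. [1] combined AirComp with quantization, truncated channel inversion and local SGD in a scheme called ESOAFL. Their main theorem bounds its convergence, and they use the bound to trade local computing against communication.

That trade stops early. Once the local gradients are accurate, further computing brings nothing, because each of the $T$ descent steps must still cross the channel. The same is true of Shadowheart SGD [2] and its successors [3], [4], which give the best bounds we know for this setting.

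There are two obvious ways around this, and both are costly. One device can train alone and upload its result, but this loses the coherent gain, a factor of order $K^2$ in that device's energy. Alternatively, all devices can train separately. On a nonconvex loss their trajectories may then diverge, and the average of their models need not be stationary.

We show that keeping the trajectories together is much cheaper than describing them to the server. Our contributions are as follows.

- We design a voting-based over-the-air FL protocol (VOFL). Its uplink load per step shrinks as the local gradients become more accurate.
- We prove a convergence bound in which $\kappa T$ becomes $\kappa\log T$ (Theorem 1). The gain over the best earlier bound can be as large as $T/\log T$. For large $H$, a variant finishes in $O((1+\kappa)\log T)$ rounds (Theorem 2). The required $H$ does not depend on the dimension.
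- We prove a converse for all protocols (Theorem 3). With enough local computing, our energy is optimal up to a constant factor. On noise-limited channels, so is our number of rounds.

Section II gives the model and the known bounds. Section III describes VOFL, and Section IV states its convergence and energy guarantees. Section V compares the bounds, Section VI reviews related work, and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminaries of FL and AirComp FL

### A. Preliminaries of FL

The $K$ devices minimize $f=\frac1K\sum_k f_k$ over $\mathbb R^d$, starting from a common point $w^0$. In one round, each device may draw $H$ stochastic gradients at adaptively chosen points. It then uses the uplink once and receives an error-free broadcast. All parties have common randomness.

Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\zeta$ the gradient dissimilarity (Assumptions 1 and 2). For a target accuracy $\epsilon$, put
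$$T=\frac{L\Delta}{\epsilon},\qquad S=\frac{\sigma^2}{H\epsilon},\qquad Z=\frac{\zeta^2}{\epsilon},\qquad \ell=\ln T .$$
We assume $T\ge 9$. The symbol $\lesssim$ hides only universal constants, and $\|X\|_{L^a}=(\mathbb E\|X\|^a)^{1/a}$.

### B. Preliminaries of AirComp FL

Under truncated channel inversion, a device inverts each subchannel whose gain exceeds a threshold and is silent on the others. If device $k$ has input $x_k\in\mathbb R^d$, the server receives
$$y=\sum_{k=1}^K \mu_k\odot Q_k(x_k)+z. \tag{1}$$

- $Q_k$ is an unbiased quantizer with relative variance $q$.
- The entries of $\mu_k$ are independent Bernoulli variables with mean $p$, the transmission probability ($p_b$ in [1]). Remark 1 treats dependent entries.
- The entries of $z$ are independent, with mean zero and variance $\sigma_z^2/d$.

The masks, the noise and the quantizer randomness are drawn afresh in each round, independently of each other and of the inputs. An input that already consists of binary symbols $\pm c$ skips the quantizer. This is the smallest constellation of [1].

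The energy of device $k$ over $R$ rounds is $E_k=\sum_{r}\mathbb E\|x_k^r\|^2$, and the average power constraint is $E_k\le RP$. We describe the channel by
$$E_0=\frac{\sigma_z^2}{K^2p^2},\qquad \kappa_0=\frac{1+q}{Kp},\qquad \nu=\frac{E_0}{P},\qquad \kappa=\kappa_0+\nu .$$

### C. Known Convergence Bounds

Let $\eta$ and $\theta$ be the local and server learning rates. Under the condition $L^2\eta^2H^2+HL\theta\eta\,(1+\frac{q(2-p)}{Kp})\le1$, Theorem 1 of [1] bounds the average squared gradient by
$$\frac{2\Delta}{\eta\theta HR}+\frac{\eta\theta L(p+q)\sigma^2}{Kp}+\eta^2L^2H\sigma^2+\frac{\eta\theta L\sigma_z^2}{HK^2p^2}. \tag{2}$$
Its proof compares $\nabla f$ with each $\nabla f_k$ by smoothness alone, so it concerns $\zeta=0$.

The dependence on $p$ in (2) needs a correction. Take $q=\sigma=\sigma_z=0$, $H=\theta=1$ and $\eta=1/(2L)$. Then (2) equals $4L\Delta/R$ for every $p$, although the model stays at $w^0$ with probability tending to one as $p\to0$. The variance calculation in Lemma 1 gives $1+q$ in place of $p+q$. This changes only constants when $p$ is bounded below.

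Take $P=H^2\epsilon+H\sigma^2$, the size of a sum of $H$ stochastic gradients at the target accuracy. The corrected bound, optimally tuned, then asks for order
$$T(1+\kappa+\kappa S) \tag{3}$$
rounds. For $\sigma_z=0$, Shadowheart SGD [2, Example 6.5] improves this to
$$T\big(1+S/K+\sqrt{\kappa S}+\kappa\big). \tag{4}$$
The authors of [2] also prove a matching lower bound in a random-sparsification model. It covers methods that evaluate gradients only at points computed by the server, and VOFL is not such a method.

## III. The Design of Over-the-Air Voting and Voting-Based FL

### A. Over-the-Air Voting Design

We use the channel in two ways. Let $\Lambda$ be a positive integer.

**Averaging.** In $\mathrm{Avg}(a_1,\dots,a_K;m,U)$, device $k$ inputs $\sqrt{P/U}\,a_k$ in each of $m$ rounds. The server averages the outputs and multiplies by $\sqrt{U/P}/(Kp)$.

**Voting.** Device $k$ holds a sign $v_k$ and sends $\sqrt{P/d}\,v_k$ on $\Lambda\lceil16\kappa\rceil$ subchannel uses. The server divides the outputs by $Kp\sqrt{P/d}$, splits them into $\Lambda$ equal groups, and returns the median of the group means. A round has $d$ subchannel uses, so it can carry many votes.

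The votes select a rounding rule. Fix a scale $\tau$ and an integer $n\ge10$. A random rule on $\mathbb R^{n'}$, with $n'\le n$, assigns to each point $u$ a rounded point $\mathcal R(u)$ and a *margin* $M(u)$. A large margin indicates that nearby points are rounded to the same place. We use two such rules.

**Poisson rule.** Draw a unit-intensity Poisson process on $\mathbb R^{n'}\times(0,\infty)$. Give each point $(c,t)$ the score $t/\varphi(c-u)$, where $\varphi$ is the $N(0,\tau^2I)$ density. Let $\lambda_1(u)<\lambda_2(u)$ be the two smallest scores. Then $\mathcal R(u)$ is the location $c$ of the point with the smallest score, and $M(u)=\ln(\lambda_2(u)/\lambda_1(u))$. The map $\mathcal R$ is the Poisson functional representation of Li and El Gamal [5].

**Grid rule.** Draw a uniformly shifted cubic grid of side $\tau$. Then $\mathcal R(u)$ is the center of the cell containing $u$, and $M(u)$ is $n/\tau$ times the distance from $u$ to the cell boundary.

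The Poisson rule gives the better bound, but we know no efficient way to evaluate it. The grid rule takes linear time.

### B. Voting-Based FL Design

Choose integers $\Lambda\le n\le d$, and split the coordinates into $B=\lceil d/n\rceil$ blocks of size at most $n$. Let $N=160^2n\Lambda$ for the Poisson rule and $N=160^2n^2\Lambda$ for the grid rule. Put
$$J=\lceil8T\rceil,\qquad \rho=\frac{\sqrt\epsilon}{20L},\qquad \tau=\frac{\rho}{\sqrt d},\qquad \delta=\frac{\rho}{\sqrt N},\qquad D=240J^2\rho .$$
Rounding will move a model by about $\rho$, which descent tolerates. In return, it will hold the devices within the much smaller distance $\delta$ of a common trajectory.

**Algorithm 1 (VOFL).** Set $w_k^0=w^0$. For $j=0,\dots,J-1$, perform steps 1–5.

1. Device $k$ computes $\Lambda$ minibatch gradients at $w_k^j$, each of size $1+\lfloor36\sigma^2/(L\delta)^2\rfloor$. It takes $g_k$ to be one that lies within $2L\delta/3$ of more than half of them, or the first if there is none.
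2. Common randomness supplies a fresh Haar orthogonal matrix $O$ and independent rules $(\mathcal R_{b,s},M_{b,s})$ for $b\le B$ and $s\le\Lambda$. Device $k$ forms $u_k=O(w_k^j-g_k/L)$, with blocks $u_{k,b}$.
3. A vote is held for each pair $(b,s)$. Device $k$ votes $+1$ if $M_{b,s}(u_{k,b})\ge1/2$, and $-1$ otherwise.
4. For each $b$, the server broadcasts an index $s_b$ with the largest vote result.
5. Device $k$ sets $w_k^{j+1}=O^\top\big(\mathcal R_{b,s_b}(u_{k,b})\big)_{b\le B}$.

*Final upload.* Draw a common $j^\circ$ uniformly from $\{0,\dots,J-1\}$. Device $k$ sets $a_k=\Pi(w_k^{j^\circ})$, where $\Pi$ projects onto the ball of radius $D$ around $w^0$. Let $\hat w_0=w^0$ and $I=\lceil\log_2(D/\rho)\rceil$. For $i=0,\dots,I-1$, the server computes and broadcasts
$$\hat w_{i+1}=\hat w_i+\mathrm{Avg}\big(a_1-\hat w_i,\dots,a_K-\hat w_i;\lceil4\kappa\rceil,U_i\big),\qquad U_i=(4\rho+2^{-i}D)^2 .$$
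It outputs $\hat w=\hat w_I$.

## IV. Spectrum and Energy Efficient FL: Formulation and Solutions

### A. Problem Formulation

A protocol is *$\epsilon$-accurate* if, on every instance satisfying the assumptions below, it obeys the power constraint and the server's output satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon$. The criterion of [1] is the case where $\hat w$ is a uniformly chosen iterate. We want few rounds and little energy.

### B. Impacts of the Channel and of Local Computing on Convergence

**Assumption 1 (Smoothness).** Each $\nabla f_k$ is $L$-Lipschitz, and $f(w^0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance and dissimilarity).** Each stochastic gradient of device $k$ uses a fresh independent sample. It is unbiased for $\nabla f_k$, with variance at most $\sigma^2$. Also, $\|\nabla f_k(w)-\nabla f(w)\|\le\zeta$ for all $k$ and $w$.

**Assumption 3 (Quantization).** $\mathbb E Q_k(x)=x$ and $\mathbb E\|Q_k(x)-x\|^2\le q\|x\|^2$.

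We do not need the second-moment bound assumed in [1].

**Lemma 1 (Aggregation error).** Condition on the inputs.

(a) $\mathrm{Avg}(a_1,\dots,a_K;m,U)$ is unbiased for $\frac1K\sum_ka_k$. Its mean squared error is at most $\frac1m\big(\frac{\kappa_0}{K}\sum_k\|a_k\|^2+\nu U\big)$.

(b) With probability at least $1-e^{-\Lambda/8}$, a vote result differs from $\frac1K\sum_kv_k$ by less than $1/2$.

*Proof.* We have $\mathbb E\|\mu_k\odot Q_k(x_k)\|^2\le p(1+q)\|x_k\|^2$. By independence,
$$\mathbb Ey=p\sum_kx_k,\qquad \mathbb E\|y-\mathbb Ey\|^2\le p(1+q)\sum_k\|x_k\|^2+\sigma_z^2. \tag{5}$$
Rescaling and averaging over $m$ rounds gives (a).

In (b), the normalized outputs are independent, with mean $\frac1K\sum_k v_k$ and variance at most $\frac1{Kp}+\nu\le\kappa$. By Chebyshev's inequality, a group mean errs by $1/2$ or more with probability at most $1/4$. By Hoeffding's inequality, half or more of the groups do so with probability at most $e^{-\Lambda/8}$. ∎

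**Theorem 1.** Under Assumptions 1–3, there is an $\epsilon$-accurate protocol with
$$R\lesssim T\Big(1+\frac{\ell}{H}+\frac SK+\ell^2\sqrt{\kappa S}+\ell^3\kappa Z+\frac{\ell^2\kappa}{d}\Big)+\kappa\ell. \tag{6}$$
It can be chosen so that it also satisfies
$$R\lesssim T\big(1+S/K+\sqrt{\kappa S}+\kappa+\kappa Z\big). \tag{7}$$
There is also a protocol that uses polynomially many arithmetic operations. For it, the same statements hold with $\ell^2\sqrt{\kappa S}+\ell^3\kappa Z$ in (6) replaced by
$$\sqrt{\kappa S}+\ell^2(\kappa^2S)^{1/3}+\kappa Z+\ell^{5/2}\kappa\sqrt Z .$$

*Proof.* See Appendices A–D. ∎

Bound (7) is a routine extension of (4) to a noisy receiver. The new statement is (6). Its term in $1/d$ is absorbed by $\kappa\ell$ once $d\ge T\ell$.

The proof follows a reference trajectory that uses exact gradients and the broadcast rounding rules. This trajectory descends whichever rules are chosen. The vote finds rules under which its margins are large, so a nearby device rounds almost every block exactly as the reference does. This undoes the divergence caused by the gradient step. Up to logarithms, a step costs $nS$ rounds of sampling and $\kappa/n$ rounds of voting. The choice $n\approx\sqrt{\kappa/S}$ balances the two.

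**Corollary 1 (Convergence rate).** Let $\zeta=0$ and $R\ge3$. For a universal $c>0$, some $R$-round protocol achieves
$$\mathbb E\|\nabla f(\hat w)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{KHR}}+\Big(\frac{\kappa L^2\Delta^2\sigma^2\ln^4R}{HR^2}\Big)^{1/3}+\frac{L\Delta}{R}\Big(1+\frac{\ln R}{H}+\frac{\kappa\ln^2R}{d}\Big)+L\Delta\,e^{-cR/\kappa}.$$

*Proof.* Let $\epsilon$ be a large constant times the right side. If $T<9$, output $w^0$, for which $\|\nabla f(w^0)\|^2\le2L\Delta\lesssim\epsilon$. Otherwise $\ell\le\min\{\ln R,cR/\kappa\}$. For small $c$, the protocol of (6) then fits in $R$ rounds. ∎

Bound (6) still spends one round on each descent step. More local computing removes that cost too.

**Theorem 2.** Let Assumptions 1–3 hold with $\zeta=0$, and put $\ell'=\ln(KT)$. There is a universal constant $C$ such that, if
$$d\ge CK^2T\ell'^2\qquad\text{and}\qquad H\ge T\ell'+K^2T^2\ell'^4\sigma^2/\epsilon,$$
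then some $\epsilon$-accurate protocol has $R\lesssim(1+\kappa)\ell$.

*Proof.* See Appendix D. ∎

**Remark 1 (Dependent fading).** Independence of the entries of $\mu_k$ is used only in Lemma 1(b). Suppose they are arbitrarily dependent, as in block fading. Give each of the $\Lambda$ groups of a vote its own $m_1$ rounds, with $m_2=\lfloor n/\Lambda\rfloor$ copies in each round. A group mean then has variance at most $\frac1{m_1}(\frac1{Kp}+\frac\nu{m_2})$, so $m_1=\lceil16(\frac1{Kp}+\frac{\nu}{m_2})\rceil$ suffices. The $B\Lambda$ votes of a step fit in four such batches. Theorem 1 therefore holds with the extra term $T\ell(1+\frac1{Kp})$ in (6).

### C. Transmit Energy and Its Fundamental Limit

The devices may choose to transmit at low power. Theorem 1 therefore saves energy even when the channel is good.

**Corollary 2 (Computing versus energy).** Suppose that $\zeta=0$, $\sigma_z>0$, $Kp\ge1+q$, $d\ge T\ell$ and $H\ge\ell+\ell^4\sigma^2/\epsilon$. At a suitable power $P$, an $\epsilon$-accurate protocol uses $O(T)$ rounds and, for every $k$, energy
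$$E_k\lesssim E_0\Big(\ell+\frac{\ell^4\,T\sigma^2}{H\epsilon}\Big). \tag{8}$$

*Proof.* Take $P=E_0(\ell/T+\ell^4S)$. Then $\nu\ge1/2$ and $\kappa_0\le 1$, so $\kappa\le3\nu$. It follows that $\ell^4\kappa S\le3$ and $\kappa\ell\le3T$. Hence (6) gives $R\lesssim T$, and $E_k\le RP$ gives (8). ∎

**Theorem 3 (Converse).** Let the noise $z$ be Gaussian. Every $\epsilon$-accurate protocol satisfies
$$\frac1K\sum_kE_k\ge\frac{E_0\,\ell}{2(1+\kappa_0)},\qquad R\ge\frac{\nu\,\ell}{2(1+\kappa_0)}. \tag{9}$$
This holds for every $H$, even when $\sigma=\zeta=0$. If only device 1 transmits, then $E_1\ge\frac{K^2p}{2(1+q)}E_0\ell$.

*Proof.* See Appendix E. ∎

For Gaussian noise, the energy (8) is thus optimal up to a constant factor once $H\ge T\ell^3\sigma^2/\epsilon$. The round count of Theorem 2 is optimal up to a constant factor whenever $\kappa_0\le1\le\nu$.

## V. Performance Comparison

The comparison is analytical. The table takes $\zeta=0$, $d\ge T\ell$, $H\ge\ell$, $\kappa_0\le1$ and Gaussian noise, and it omits constants.

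| Scheme | Rounds |
|---|---|
| ESOAFL [1], in the form (3) | $T(1+\kappa S)+\kappa T$ |
| Shadowheart SGD [2], extended by (7) | $T(1+S/K+\sqrt{\kappa S})+\kappa T$ |
| Any protocol with one transmitter | at least $K^2p\,\nu\ell/(1+q)$ |
| **Theorem 1** | $T(1+S/K+\ell^2\sqrt{\kappa S})+\kappa\ell$ |
| Any protocol | at least $\nu\ell$ |

By (7), Theorem 1 is never worse than (3) or (4), up to a constant factor. It is better by an unbounded factor when $T$, $\kappa$ and $\kappa/(\ell^4S)$ are all large.

For example, take $p=1$, $q=0$, $K=\nu=T$ and $S=1/(T\ell^2)$. The first two rows are of order $T^2$, and a single transmitter needs order $T^3\log T$ rounds. Theorem 1 uses $O(T\log T)$ rounds, which is optimal by (9).

For energy, the term $\nu T$ in (3) and (4) corresponds to a budget $RP\gtrsim E_0T$ at every $H$. Corollary 2 lowers this budget to the optimal $E_0\log T$.

## VI. Related Works

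The closest optimization results are [2]–[4]. Tyurin [3] allows local steps and proves a lower bound for zero-respecting methods with random sparsification. That bound is capped by the cost of single-machine SGD, so it is consistent with ours. It does not charge for bringing the result to the server. The homogeneous bound of Begunov and Tyurin [4] retains the uplink term corresponding to $\kappa T$. Compression has also been removed from the leading statistical term in [6] and, for convex losses, in [7]. We claim no novelty for that feature of Corollary 1.

In over-the-air learning, amplifying shrinking updates appears in [8], and majority voting on gradient signs appears in [9]. Information-theoretic limits for convex problems with server-chosen queries are studied in [10]. Our final upload is feedback refinement in the manner of Schalkwijk and Kailath [11]. Theorem 3 is a standard rate–distortion argument.

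Stabilizing a computation by randomly shifted rounding goes back to Saks and Zhou [12]. Grossman and Liu [13] and Hoza and Klivans [14] select a shift that keeps an estimate away from cell boundaries, and our margins build on that idea. Replicable estimation [15], [16] obtains agreement without communication, at a sample cost that grows with the dimension. Reproducible convex optimization is studied in [17]. That strongly correlated parties can agree cheaply is familiar from the theory of common randomness [18].

To our knowledge, the new element here is to select blockwise rounding rules by a noisy coherent vote. This keeps nonconvex trajectories together at a sample cost that does not depend on the dimension.

## VII. Conclusion

In the setting of [1], local computing can reduce the channel cost of training from $T$ gradient uploads to one model upload, while keeping the coherent gain of all $K$ devices. The resulting energy floor is optimal.

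The gain requires nearly homogeneous data, $\zeta^2\ll\epsilon$, and our constants are not tuned for practice. We have not proved that the term $T\sqrt{\kappa S}$ is necessary when $S<\kappa$. We also do not know whether an efficient rounding rule can attain it.

## Appendix

### A. Proof of Bound (7)

Suppose that $w^{j+1}=w^j-\nabla f(w^j)/L+e_j$, with arbitrary errors $e_j$. Smoothness gives
$$f(w^{j+1})\le f(w^j)-\tfrac1{2L}\|\nabla f(w^j)\|^2+\tfrac L2\|e_j\|^2 .$$
Summing, we obtain the pathwise bound
$$\sum_{j<J}\|\nabla f(w^j)\|^2\le2L\Delta+L^2\sum_{j<J}\|e_j\|^2. \tag{10}$$

We use the batch-and-repeat scheme of [2]. Put
$$t=\big\lceil16(1+S/K+\sqrt{\kappa S}+\kappa+\kappa Z)\big\rceil,\qquad U=\epsilon(2+2Z+S/t).$$
In each of $J=\lceil 8T\rceil$ steps, device $k$ averages $tH$ stochastic gradients at $w^j$ to obtain $g_k$. The server broadcasts $w^{j+1}=w^j-\mathrm{Avg}(g_1,\dots,g_K;t,U)/L$. It finally outputs a uniformly chosen $w^j$ with $j<J$. This takes $2Jt$ rounds.

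Let $G=\frac1J\sum_{j<J}\mathbb E\|\nabla f(w^j)\|^2$, which is finite. For each $k$, the average of $\mathbb E\|g_k\|^2$ over the steps is at most $2G+\epsilon(2Z+S/t)$. The sampling error and the channel error are orthogonal. Hence (10) and Lemma 1(a) give
$$G\le\frac\epsilon4+\frac{\epsilon S}{Kt}+\frac\kappa t\Big(2\max\{G,\epsilon\}+2\epsilon Z+\frac{\epsilon S}t\Big)\le\frac\epsilon2+\frac18\max\{G,\epsilon\}.$$
Thus $G\le\epsilon$. The average of $\mathbb E\|g_k\|^2$ is then at most $U$, so the power constraint holds. ∎

### B. Properties of the Rounding Rules

Call $u'$ *compatible* with $u$ under a rule if both of the following hold:

- $|M(u')-M(u)|\le1/5$;
- if $M(u)>1/5$, then $\mathcal R(u')=\mathcal R(u)$.

**Lemma 2.** Let $n\ge\Lambda\ge10$, and fix points $u$ and $u'$.

(a) For both rules, $\Pr(M(u)\ge0.7)\ge1/5$.

(b) For $\Lambda$ independent copies of either rule, $\big\|\max_s\|\mathcal R_s(u)-u\|^2\big\|_{L^2}\le5n\tau^2$.

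(c) For the Poisson rule, if $\|u'-u\|^2\le\tau^2/(800\Lambda)$, then $u'$ is compatible with $u$ with probability at least $1-8e^{-\Lambda}$. For the grid rule, $u'$ is compatible with $u$ whenever $\|u'-u\|_\infty\le\tau/(5n)$.

*Proof.* Under the Poisson rule, the mapping theorem shows that the pairs (location, score) form a Poisson process of intensity $\varphi(c-u)\,dc\,d\lambda$. The ordered scores are therefore the arrival times of a rate-one process. Their locations are independent $N(u,\tau^2I)$ vectors.

(a) For the Poisson rule, $\lambda_1/\lambda_2$ is uniform on $(0,1)$, so the probability is $e^{-0.7}$. For the grid rule, the coordinatewise distances to the boundary are independent and uniform on $[0,\tau/2]$. The probability is at least $(1-1.4/n)^n\ge0.86^{10}>1/5$.

(b) Both rules satisfy $\mathbb E\exp(\|\mathcal R(u)-u\|^2/(4\tau^2))\le2^{n/2}$. For the Poisson rule this is the chi-square moment generating function. For the grid rule it follows from $\|\mathcal R(u)-u\|^2\le n\tau^2/4$.

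Let $X$ be the maximum in (b), divided by $\tau^2$. Then $\mathbb Ee^{X/4}\le\Lambda2^{n/2}\le e^n$, so $\Pr(X>4n+4x)\le e^{-x}$ for $x\ge 0$. Hence $\|X\|_{L^2}\le4n+4\sqrt2\le5n$.

(c) For the grid rule, $M$ is $(n/\tau)$-Lipschitz in the maximum norm. If $M(u)>1/5$, then $u'$ lies in the same cell as $u$.

For the Poisson rule, put $a=\|u'-u\|/\tau$. Replacing $u$ by $u'$ changes the log-score of a point at location $c$ by
$$a^2/2-\langle c-u,u'-u\rangle/\tau^2 .$$
For each of the two best points for $u$, this change has law $N(a^2/2,a^2)$. Since $a^2/2\le1/20$, its absolute value exceeds $1/10$ with probability at most $2e^{-1/(800a^2)}\le2e^{-\Lambda}$. By symmetry, the same holds for the two best points for $u'$.

Suppose all four changes are at most $1/10$ in absolute value. Then $|\ln\lambda_i(u)-\ln\lambda_i(u')|\le1/10$ for $i=1,2$, so the margins differ by at most $1/5$. Moreover, the best point for $u'$ has log-score at most $\ln\lambda_1(u)+1/5$ with respect to $u$. If $M(u)>1/5$, it must be the best point for $u$. ∎

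### C. Analysis of Algorithm 1

**Lemma 3.** There is a universal constant $C_1$ with the following property. If
$$C_1\ln(Tn)\le\Lambda\le n\le d\qquad\text{and}\qquad400NZ\le1,$$
then Algorithm 1 is $\epsilon$-accurate and
$$R\lesssim T\Big(1+\frac\Lambda H+\Lambda NS+\frac{(1+\kappa)\Lambda^2}{n}\Big)+(1+\kappa)\ell. \tag{11}$$

*Proof.* Put $\beta=e^{-\Lambda/12}$ and $\psi=\beta+400N\sqrt\beta$. For $C_1$ large enough, we have $\Lambda\ge10$ and
$$\max\big\{\Lambda e^{-\Lambda/8},\ 8\Lambda e^{-\Lambda},\ 2ne^{-\Lambda/2},\ e^{-n/7},\ (4/5)^\Lambda\big\}\le\beta,\qquad72J\psi D^2\le\rho^2. \tag{12}$$
The last inequality holds because $J$, $N$ and $D/\rho$ are bounded by fixed polynomials in $T$, $n$ and $\Lambda$. Note also that $\zeta\le L\delta$, $4\delta\le\rho$ and $Bn\le2d$.

We use three standard facts about a uniform unit vector $x\in\mathbb R^d$ and a block $x_b$ of at most $n$ coordinates:
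$$\Pr\Big(\|x_b\|^2>\frac{2n}d\Big)\le e^{-n/7},\qquad\Pr\Big(\|x_b\|_\infty^2>\frac\Lambda d\Big)\le2ne^{-\Lambda/2},\qquad\mathbb E\|x_b\|^4\le\frac{3n^2}{d^2}. \tag{13}$$
The first follows from [19, Lemma 2.2]. The second follows from the spherical cap bound $\Pr(|x_1|>t)\le2e^{-dt^2/2}$. The third follows from the exact value $\frac{n'(n'+2)}{d(d+2)}$ for a block of size $n'$.

**Step 1: the reference trajectory.** Set $w_*^0=w^0$. With the matrix, rules and broadcast indices of step $j$, define
$$u_*=O\big(w_*^j-\nabla f(w_*^j)/L\big),\qquad w_*^{j+1}=O^\top\big(\mathcal R_{b,s_b}(u_{*,b})\big)_{b\le B}.$$
No party computes this sequence. Its rounding error $e_j$ satisfies
$$\|e_j\|^2\le\sum_b\max_s\|\mathcal R_{b,s}(u_{*,b})-u_{*,b}\|^2,$$
whatever indices the server chooses. The rules are independent of $u_*$, so Lemma 2(b) gives $\big\|\,\|e_j\|^2\big\|_{L^2}\le5Bn\tau^2\le10\rho^2$.

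Write $w_*=w_*^{j^\circ}$. By (10),
$$\mathbb E\|\nabla f(w_*)\|^2\le\frac{2L\Delta}J+10L^2\rho^2\le0.275\,\epsilon. \tag{14}$$
Let $\xi=\|w_*-w^0\|$. Cauchy–Schwarz and (10) give $\xi^2\le4J\Delta/L+4J\sum_j\|e_j\|^2$. Since $\Delta/L\le50J\rho^2$, we get $\|\xi^2\|_{L^2}\le240J^2\rho^2=D\rho$. Therefore
$$\mathbb E\|\Pi(w_*)-w_*\|^2=\mathbb E(\xi-D)_+^2\le\mathbb E\xi^4/D^2\le\rho^2. \tag{15}$$

**Step 2: compatibility.** Let $\mathcal A_j$ be the set of devices $k$ with $\|w_k^i-w_*^i\|\le\delta$ for all $i\le j$. Call step $j$ *regular* if $|\mathcal A_j|\ge7K/8$. In Steps 2–4 we condition on the history before a regular step $j$, and we take $k\in\mathcal A_j$.

Let $\mathcal G_k$ be the event $\|g_k-\nabla f_k(w_k^j)\|\le L\delta$. We bound its probability by the median trick of [20]. Each minibatch gradient is within $L\delta/3$ of its mean with probability at least $3/4$. Except with probability $e^{-\Lambda/8}$, more than half of them are. In that case an admissible choice of $g_k$ exists, and every admissible choice is within $2L\delta/3$ of one of these accurate gradients. Hence $\Pr(\mathcal G_k^c)\le\beta$.

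On $\mathcal G_k$,
$$\|u_k-u_*\|\le\|w_k^j-w_*^j\|+\frac{\|g_k-\nabla f_k(w_k^j)\|+\zeta+\|\nabla f(w_k^j)-\nabla f(w_*^j)\|}{L}\le4\delta .$$
Given the samples, the direction of $u_k-u_*$ is uniform. Fix a block $b$. By (12) and (13), except with probability $\beta$,
$$\|u_{k,b}-u_{*,b}\|^2\le\frac{32n\delta^2}{d}=\frac{\tau^2}{800\Lambda}\qquad\text{(Poisson rule)},$$
$$\|u_{k,b}-u_{*,b}\|_\infty\le4\delta\sqrt{\Lambda/d}=\frac\tau{40n}\qquad\text{(grid rule)}.$$

Let $\mathcal C_{k,b}$ be the event that $u_{k,b}$ is compatible with $u_{*,b}$ under all $\Lambda$ rules of block $b$. The rules are independent of both points. Lemma 2(c) and (12) therefore give $\Pr(\mathcal C_{k,b}^c)\le3\beta$.

**Step 3: the vote.** For a fixed block $b$, consider the following events.

- The event $\mathcal C_{k',b}$ fails for at most $K/8$ devices $k'\in\mathcal A_j$. By Markov's inequality, this has probability at least $1-24\beta$.
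- Some $s$ has $M_{b,s}(u_{*,b})\ge0.7$. By Lemma 2(a), this has probability at least $1-\beta$.
- All $\Lambda$ vote results of the block have error less than $1/2$. By Lemma 1(b), this has probability at least $1-\beta$.

Suppose all three hold. Then at least $3K/4$ devices are compatible with the reference. A rule with reference margin at least $0.7$ has average vote at least $1/2$, so its result is positive. A rule with reference margin at most $1/5$ has average vote at most $-1/2$, so its result is negative.

The selected rule thus has reference margin above $1/5$. On $\mathcal C_{k,b}$, device $k$ rounds block $b$ exactly as the reference does. Writing $Y_b$ for the distance between the two rounded blocks, we conclude that
$$\Pr(Y_b\ne0)\le29\beta. \tag{16}$$

**Step 4: staying close.** The distance $Y_b$ is at most $\|u_{k,b}-u_{*,b}\|$ plus the two rounding errors, each maximized over $s$. Lemma 2(b), (13) and $4\delta\le\rho$ give
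$$\|Y_b\mathbf 1_{\mathcal G_k}\|_{L^4}\le(3^{1/4}+2\sqrt5)\sqrt n\,\tau\le6\sqrt n\,\tau .$$
By Cauchy–Schwarz and (16),
$$\mathbb E\big[\|w_k^{j+1}-w_*^{j+1}\|^2\mathbf 1_{\mathcal G_k}\big]=\sum_b\mathbb E[Y_b^2\mathbf 1_{\mathcal G_k}]\le36Bn\tau^2\sqrt{29\beta}\le400\rho^2\sqrt\beta .$$
Since $\rho^2=N\delta^2$, Markov's inequality gives $\Pr(k\notin\mathcal A_{j+1})\le\psi$.

**Step 5: all steps.** We now drop the conditioning. By Step 4, each device leaves the sets $\mathcal A_j$ at some regular step with probability at most $J\psi$. If any step is irregular, then more than $K/8$ devices have left at regular steps. By Markov's inequality, this has probability at most $8J\psi$. Hence $\Pr(k\notin\mathcal A_J)\le9J\psi$ for every $k$.

The projection $\Pi$ is nonexpansive, and its range has diameter $2D$. By (12),
$$\mathbb E\|a_k-\Pi(w_*)\|^2\le\delta^2+36J\psi D^2\le\rho^2. \tag{17}$$
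In particular, $\|a_k-\bar a\|_{L^2}\le2\rho$, where $\bar a=\frac1K\sum_ka_k$.

**Step 6: the upload.** We claim that $\|a_k-\hat w_i\|_{L^2}\le\sqrt{U_i}$ for all $k$ and $i$. This holds for $i=0$ because $\|a_k-w^0\|\le D$. If it holds for $i$, Lemma 1(a) gives $\|\hat w_{i+1}-\bar a\|_{L^2}\le\sqrt{U_i}/2$. Hence
$$\|a_k-\hat w_{i+1}\|_{L^2}\le2\rho+\sqrt{U_i}/2=\sqrt{U_{i+1}},$$
which proves the claim.

The claim shows that each upload round has expected power at most $P$. Each voting round also has power at most $P$, so the power constraint holds.

Since $\sqrt{U_I}\le5\rho$, bounds (15) and (17) give $\|\hat w-w_*\|_{L^2}\le7\rho$. With (14),
$$\|\nabla f(\hat w)\|_{L^2}\le\sqrt{0.275\,\epsilon}+7L\rho<\sqrt\epsilon .$$

**Step 7: counting rounds.** Sampling takes $O(1+\Lambda/H+\Lambda NS)$ rounds per step. Voting takes $\lceil B\Lambda^2\lceil16\kappa\rceil/d\rceil$ rounds per step. The upload takes $I\lceil4\kappa\rceil\lesssim(1+\kappa)\ell$ rounds. Adding these gives (11). ∎

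### D. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* If $\kappa\le1$, then (7) implies (6). Suppose that $\kappa>1$. Take $\Lambda=\lceil C_2\ell\rceil$, with $C_2$ large enough that $\Lambda\ge C_1\ln(T^2\Lambda)$. For the Poisson rule, put
$$n^*=\min\Big\{d,\ T\Lambda,\ \sqrt{\kappa/S},\ \frac1{400\cdot160^2\Lambda Z}\Big\},$$
with the convention $1/0=\infty$. Then
$$\frac{\kappa\Lambda^2}{n^*}\lesssim\frac{\ell^2\kappa}d+\frac{\kappa\ell}T+\ell^2\sqrt{\kappa S}+\ell^3\kappa Z. \tag{18}$$

If $n^*<\Lambda$, then $\kappa$ is at most the left side of (18), and again (7) implies (6). Otherwise, $n=\lfloor n^*\rfloor$ meets the conditions of Lemma 3. Moreover, $\Lambda NS\lesssim\Lambda^2nS\lesssim\ell^2\sqrt{\kappa S}$. Thus (11) and (18) give (6).

For the grid rule, repeat the argument with
$$n^*=\min\big\{d,\ T\Lambda,\ (\kappa/S)^{1/3},\ (400\cdot160^2\Lambda Z)^{-1/2}\big\}.$$
Now $\Lambda NS\lesssim\ell^2(\kappa^2S)^{1/3}$, and the last two terms of (18) become $\ell^2(\kappa^2S)^{1/3}+\ell^{5/2}\kappa\sqrt Z$.

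In either case, the round counts of Algorithm 1 and of the scheme in Appendix A are known in advance. Running the shorter of the two also gives (7). ∎

*Proof of Theorem 2.* Use the Poisson rule with $\Lambda=\lceil C_2\ell'\rceil$ and $n=\lceil K^2T\Lambda^2\rceil$. For large $C_2$ and $C$, the conditions of Lemma 3 hold. Modify Algorithm 1 as follows.

1. Device 1 runs all $J$ steps alone. In each block it chooses the index $s_b$ that maximizes its own margin.
2. It encodes each chosen index as $\Lambda$ signs, with $+1$ only in position $s_b$. It sends these by the voting procedure as the sole transmitter, with groups of size $\lceil16K^2\kappa\rceil$. The server normalizes by $p\sqrt{P/d}$, which gives variance at most $K^2\kappa$. It broadcasts the positions with the largest results.
3. The other devices run the $J$ steps with the same common randomness and the broadcast indices.
4. All devices perform the final upload.

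Define the reference trajectory using the indices chosen by device 1. That device does not use the channel outputs during its run, and different indices occupy different channel symbols. The joint law is therefore the same as if the indices had been sent and used step by step.

Call step $j$ regular if $1\in\mathcal A_j$. Steps 1 and 2 of Lemma 3 are unchanged. In Step 3, suppose that $\mathcal C_{1,b}$ holds and that some reference margin is at least $0.7$. The chosen rule then has margin at least $0.5$ for device 1, and hence at least $0.3$ for the reference. Its index is decoded correctly except with probability $\beta$. Including the event $\mathcal C_{k,b}$, we get $\Pr(Y_b\ne0)\le8\beta$, so (16) holds.

Step 4 is unchanged. In Step 5, an irregular step occurs with probability at most $J\psi$, so (17) holds. Step 6 then gives $\epsilon$-accuracy.

It remains to count rounds. Each device draws
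$$O\big(T\Lambda+T\Lambda N\sigma^2/\epsilon\big)=O\big(T\ell'+K^2T^2\ell'^4\sigma^2/\epsilon\big)$$
gradients, which takes $O(1)$ rounds. Sending the indices takes $O(1+T\Lambda^2K^2\kappa/n)=O(1+\kappa)$ rounds. The upload takes $O((1+\kappa)\ell)$ rounds. ∎

### E. Proof of Theorem 3

Let $\vartheta$ be uniform on $[-c,c]^d$, where $c^2=2\Delta/(Ld)$. Give every device exact gradients of $f(w)=\frac L2\|w-w^0-\vartheta\|^2$. This instance satisfies Assumptions 1 and 2.

Accuracy implies $\mathbb E\|\hat w-w^0-\vartheta\|^2\le\epsilon/L^2$. The Gaussian law maximizes differential entropy at a given second moment. Since $T\ge9$,
$$I(\vartheta;\hat w)\ge\frac d2\ln(4c^2)-\frac d2\ln\frac{2\pi e\,\epsilon}{L^2d}=\frac d2\ln\frac{4T}{\pi e}\ge\frac{d\,\ell}4. \tag{19}$$

Now condition on the common randomness and the server's randomness, and apply the chain rule over the rounds. The noise $z^r$ is independent of $\vartheta$, of the past and of the current signal $y^r-z^r$. With $h$ denoting differential entropy,
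$$I(\vartheta;\hat w)\le\sum_r\big(h(y^r)-h(z^r)\big)\le\frac d2\sum_r\ln\Big(1+\frac{\mathbb E\|y^r-z^r\|^2}{\sigma_z^2}\Big)\le\frac d{2\sigma_z^2}\sum_r\mathbb E\|y^r-z^r\|^2. \tag{20}$$
By the calculation in (5) and Cauchy–Schwarz,
$$\sum_r\mathbb E\|y^r-z^r\|^2\le\big(Kp^2+p(1+q)\big)\sum_kE_k=K^2p^2(1+\kappa_0)\cdot\frac1K\sum_kE_k .$$
Combining this with (19) and (20) gives the first bound in (9). The second follows from $E_k\le RP$.

If only device 1 transmits, the last sum in (20) is at most $p(1+q)E_1$. This gives the final claim. ∎
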